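# Cause-effect inference by comparing regression errors at every noise level

Claude

*Autonomous unpublished manuscript*

## Abstract

Regression error based causal inference rescales two variables to the unit interval and selects the direction with the smaller mean squared prediction error. Blöbaum et al. justified this rule, under an independence postulate, in the limit of vanishing noise. We prove a bound that holds at every noise level. For symmetric unimodal noise, which may depend on the cause, their postulate implies that the anticausal error is at least $((1+a)/(1+\gamma a))^2$ times the causal error. Here, $a$ is the width of the noise and $\gamma$ is an explicit constant that does not involve the causal function. Hence, for $\gamma<1$, the rule is correct however strong the noise is, even for linear functions. The critical value $\gamma=1$ is optimal, and beyond it we give explicit noise thresholds. For noise of arbitrary shape, we give a rate for the original limit and extend the limiting inequality to all functions that are differentiable almost everywhere.

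## 1 Introduction

Deciding from observational data which of two variables causes the other requires an asymmetry in their joint distribution. Additive noise models obtain one from the independence of cause and residual (Hoyer et al., 2009). Information-geometric causal inference obtains one, for deterministic relations, by postulating that the slope of the function is unrelated to the density of the cause (Janzing et al., 2012).

Blöbaum et al. (2018, 2019) used a postulate of the second kind to justify regression error based causal inference (RECI). Their main theorem considers an effect $\phi(C)+\alpha N$ with a smooth invertible function $\phi$. It states that the ratio of the anticausal to the causal regression error has a limit of at least one as $\alpha\to0$. The theorem gives no guarantee for any specified $\alpha>0$. In a remark after the proof, the authors leave open whether the asymmetry survives large noise, and suggest that the admissible noise level depends on the function, the cause and the noise in a complicated way.

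Marx and Vreeken (2019) carried the low-noise result over to regularized regression scores. Tagasovska et al. (2020) use quantile scores and take the corresponding asymmetry as an assumption. For non-injective functions and independent noise, Daniušis (2026) and Zeng et al. (2026) prove an asymmetry for rank-transformed variables, again for sufficiently small noise. In estimation theory, the inequalities of Van Trees (1968) and Ziv and Zakai (1969) bound the anticausal error at finite noise, but in terms of Fisher information and testing errors rather than the causal regression error. The closest finite-noise comparison known to us is the bound of Goblick (1965), which concerns a Gaussian input, independent Gaussian noise and scaling by variance.

We strengthen the theorem of Blöbaum et al. in four ways:

1. For symmetric unimodal noise, we remove the limit $\alpha\to0$ (Theorem 1). This is our main result. It gives the error asymmetry at all noise levels under one explicit condition on the distribution of cause and noise.
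2. When this condition fails, we give explicit noise thresholds (Corollary 1 and Theorem 2). The second does not depend on $\phi$.
3. For a uniform cause and independent symmetric unimodal noise, we prove the asymmetry for every measurable $\phi$ and every increasing loss. This property characterizes such noise (Theorem 3).
4. Without any assumption on the shape of the noise, we prove a theorem that contains the original one, requires less of $\phi$, and gives a rate (Theorem 4).

Section 2 introduces the setting, Section 3 contains the theorems, and Section 4 shows by examples in which sense they are sharp.

## 2 Preliminaries

### 2.1 Problem setting and notation

Let the cause $C$ take values in $[0,1]$, let $\phi:[0,1]\to[0,1]$ be a Borel function, and let
$$E_\alpha=\phi(C)+\alpha N,\qquad \alpha>0.$$
The pair $(C,N)$ has a density $p$ that vanishes outside $[0,1]\times[n_-,n_+]$, where $n_-<0<n_+$. We fix a Borel version of $p$ such that, for every $c$, the function $p(c,\cdot)$ is integrable and $\int n\,p(c,n)\,dn=0$. The noise may depend on the cause. Define
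$$w(c):=\int n^2p(c,n)\,dn=\operatorname{Var}[N|c]\,p_C(c),$$
and scale $N$ so that $\int_0^1w(c)\,dc=1$. We write $b:=\max(n_+,-n_-)$ and call
$$a:=\alpha(n_+-n_-)$$
the *noise width*. Lebesgue measure is denoted by $|\cdot|$.

As in Blöbaum et al. (2019), the effect is rescaled to $\tilde E_\alpha:=(E_\alpha-\alpha n_-)/(1+a)\in[0,1]$. Under their support assumption, this is exactly min-max normalization. Since $\mathbb E[\operatorname{Var}[\tilde E_\alpha|C]]=\alpha^2/(1+a)^2$, the error ratio is
$$R(\alpha):=\frac{\mathbb E[\operatorname{Var}[C|\tilde E_\alpha]]}{\mathbb E[\operatorname{Var}[\tilde E_\alpha|C]]}=\frac{(1+a)^2}{\alpha^2}\,\mathbb E[\operatorname{Var}[C|E_\alpha]].\tag{1}$$
With exact regressions, RECI returns the true direction if and only if $R(\alpha)>1$.

For an integrable $f\ge0$ on $[0,1]\times[n_-,n_+]$, let
$$D[f]:=\inf_{g:\mathbb R\to[0,1]}\iint\big(c-g(\phi(c)+\alpha n)\big)^2f(c,n)\,dn\,dc,$$
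so that $D[p]=\mathbb E[\operatorname{Var}[C|E_\alpha]]$. Directly from the definition,
$$D[f]\ge\sum_jD[f_j]\ \text{ if }f\ge\sum_jf_j,\qquad |D[f]-D[\tilde f]|\le\|f-\tilde f\|_1.\tag{2}$$

### 2.2 General idea

Every superlevel set of the joint density of cause and effect is a band around the graph of $\phi$. For symmetric unimodal noise, its vertical sections are intervals centered on the graph, so one of length $\ell$ contributes exactly $\ell^3/12$ to the causal error. A horizontal section of measure $\ell$ contributes at least $\ell^3/12$ to the anticausal error. Both kinds of sections fill the same band, which allows a comparison by Hölder's inequality without linearizing $\phi$.

The combination of the bound $\ell^3/12$ with Hölder's inequality is familiar from quantization theory (Panter and Dite, 1951). The additional work here is to control the vertical extent of bands of varying width.

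### 2.3 Assumptions

Each result states which of the following assumptions it uses.

1. **Independence postulate.** The function $\phi$ has bounded variation. Let $\mu$ be the Stieltjes measure on $[0,1]$ of its variation function, so that $d\mu=|\phi'|\,dc$ for smooth $\phi$. For an interval $I$, put
$$W(I):=\int_Iw\,dc,\qquad \Lambda(I):=\int_Iw\,d\mu,\qquad\Lambda:=\Lambda([0,1]).$$
We assume $\Lambda\le1$.

2. **Symmetric unimodal noise.** We have $n_+=-n_-=b$, and each $p(c,\cdot)$ is even and nonincreasing on $(0,\infty)$.

3. **Bounded variation of the density.** The total variation of $c\mapsto p(c,n)$ on $\mathbb R$, including the jumps at $0$ and $1$, is at most $v(n)$, where $v$ is a Borel function with
$$\gamma:=\frac{2}{3b}\int|n|^3v(n)\,dn<\infty.\tag{3}$$
Under Assumption 2, we take $v$ to be even.

Blöbaum et al. assume that $\phi$ is increasing and twice differentiable, with $\phi(0)=0$, $\phi(1)=1$ and $1/\phi'$ bounded. Their postulate is that $\phi'$ and $w$ are uncorrelated under the uniform distribution on $[0,1]$. This says exactly that $\Lambda=1$, so Assumption 1 is weaker than theirs. Assumptions 2 and 3 are additional.

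If $N$ is independent of $C$ and $p_C$ is unimodal, we can take $v=2(\sup p_C)\,p_N$, which gives
$$\gamma=\frac43\,\frac{\mathbb E|N|^3}{b\,\mathbb E[N^2]}\,\sup p_C.\tag{4}$$
For uniform noise this is $\sup p_C$, and for triangular noise it is $\frac45\sup p_C$.

## 3 Theory

### 3.1 Error asymmetry at every noise level

We need two lemmas. The first concerns a single band of half-width $\alpha r(c)$. A step function is one that is constant on each of finitely many intervals, which may be single points.

**Lemma 1 (Envelope of a band).** *Let $\phi$ have bounded variation and let $r:[0,1]\to[0,\infty)$ be a step function. Let $m(n)$ be the number of connected components of $\{r>n\}$, and let*
$$\rho(e):=\max\{r(c):|e-\phi(c)|<\alpha r(c)\},$$
*with $\max\emptyset:=0$. Then*
$$\int\rho(e)^3\,de\le\int r^3\,d\mu+8\alpha\int_0^\infty n^3m(n)\,dn.$$

**Proof:** Fix $n>0$. For a component $I$ of $\{r>n\}$, put $r_I:=\max_Ir$. Every point of the open set $\{\rho>n\}$ lies within distance $\alpha r_I$ of $\phi(I)$ for some such $I$. The diameter of $\phi(I)$ is at most $\mu(I)$. Therefore,
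$$|\{\rho>n\}|\le\mu(\{r>n\})+2\alpha\sum_Ir_I.$$
For $s>n$, each $I$ with $r_I>s$ contains a component of $\{r>s\}$. Hence,
$$\sum_Ir_I=n\,m(n)+\int_n^\infty\#\{I:r_I>s\}\,ds\le n\,m(n)+\int_n^\infty m(s)\,ds.$$
Insert this, multiply by $3n^2$ and integrate over $n>0$. The two terms on the right of the last display contribute $3\int n^3m(n)\,dn$ and $\int s^3m(s)\,ds$, which gives the claim. $\square$

**Lemma 2 (Anticausal error on an interval).** *Let $\phi$ have bounded variation and let Assumptions 2 and 3 hold. For every interval $I\subseteq[0,1]$,*
$$D[p\,1_{\{c\in I\}}]\ge\alpha^2\frac{W(I)^3}{(\Lambda(I)+\gamma a)^2}.$$

**Proof:** Consider an integrable $f\ge0$ on $[0,1]\times[-b,b]$ that is even in $n$, nonincreasing in $|n|$, and has variation at most $v(n)$ in $c$. Define $w_f:=\int n^2f(\cdot,n)\,dn$, $W_f:=\int w_f\,dc$ and $\Lambda_f:=\int w_f\,d\mu$. We show that
$$D[f]\,(\Lambda_f+\gamma a)^2\ge\alpha^2W_f^3.\tag{5}$$
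This suffices, because restricting a nonnegative function of compact support to an interval does not increase its variation on $\mathbb R$.

First, let $f$ be bounded and a step function in $c$, with the same partition for all $n$. For $t>0$, let $r_t(c):=\sup\{n>0:f(c,n)>t\}$, with $\sup\emptyset:=0$. For all but countably many $n$,
$$\{t>0:|n|<r_t(c)\}=(0,f(c,n)).\tag{6}$$
In particular, $w_f(c)=\frac23\int_0^\infty r_t(c)^3\,dt$. Let
$$S(e,t):=\{c\in[0,1]:|e-\phi(c)|<\alpha r_t(c)\},\qquad h(e,t):=|S(e,t)|.$$
A set of measure $h$ has second moment at least $h^3/12$ about any point. By (6) and the substitution $e=\phi(c)+\alpha n$,
$$D[f]=\inf_g\frac1\alpha\iint\int_{S(e,t)}(c-g(e))^2\,dc\,de\,dt\ge\frac1{12\alpha}\iint h^3\,de\,dt.\tag{7}$$

Let $\rho_t$ and $m_t$ be the quantities of Lemma 1 for $r_t$. A given $c$ belongs to $S(e,t)$ for $e$ in an interval of length $2\alpha r_t(c)$, and $r_t\le\rho_t(e)$ on $S(e,t)$. Thus,
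$$3\alpha W_f=\iint\int_{S(e,t)}r_t(c)^2\,dc\,de\,dt\le\iint h\rho_t^2\le\Big(\iint h^3\Big)^{1/3}\Big(\iint\rho_t^3\Big)^{2/3}.\tag{8}$$

The number $2m_t(n)$ is the variation on $\mathbb R$ of the indicator of $\{r_t>n\}$. Integrate each of its finitely many jumps over $t$. By (6), $2\int m_t(n)\,dt$ equals the variation of $f(\cdot,n)$ for almost every $n>0$, so it is at most $v(n)$. Lemma 1 and $a=2\alpha b$ now give
$$\iint\rho_t^3\,de\,dt\le\frac32\Lambda_f+4\alpha\int_0^\infty n^3v(n)\,dn=\frac32(\Lambda_f+\gamma a).\tag{9}$$
Cubing (8) and inserting (7) and (9) yields (5).

Next, let $f$ be bounded by $H$, but not necessarily a step function. The curve $c\mapsto f(c,\cdot)$ has bounded variation in $L^1(|n|^3dn)$, so it has one-sided limits everywhere. It is therefore a uniform limit of step curves $f_k$, obtained by evaluating it at one point in each cell of a finite partition of $[0,1]$ into intervals and points. Such sampling preserves the shape in $n$ and does not increase the variation in $c$. For every $\eta>0$,
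$$\int|f-f_k|\,dn\le2H\eta+\eta^{-3}\int|n|^3|f-f_k|\,dn.$$
Hence, $f_k(c,\cdot)\to f(c,\cdot)$ in $L^1(dn)$ uniformly in $c$, and $w_{f_k}\to w_f$ uniformly. Together with (2), this shows that (5) passes to the limit.

Finally, for unbounded $f$, apply (5) to $\min(f,H)$ and let $H\to\infty$, using (2) and monotone convergence. $\square$

We can now state the main result.

**Theorem 1 (Error asymmetry at every noise level).** *Let $\phi$ have bounded variation and let Assumptions 2 and 3 hold. For every $\alpha>0$ and every partition of $[0,1]$ into intervals $I_1,\dots,I_k$,*
$$R(\alpha)\ge(1+a)^2\sum_{j=1}^k\frac{W(I_j)^3}{(\Lambda(I_j)+\gamma a)^2}.\tag{10}$$
*If Assumption 1 also holds, then*
$$R(\alpha)\ge\Big(\frac{1+a}{1+\gamma a}\Big)^2\qquad\text{for all }\alpha>0.\tag{11}$$
*In that case, $R(\alpha)\ge1$ at every noise level if $\gamma\le1$, with strict inequality if $\gamma<1$.*

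**Proof:** Combining (1), (2) and Lemma 2 gives (10). For (11), take $k=1$ and use $W([0,1])=1$ and $\Lambda\le1$. $\square$

Finer partitions capture the gain from nonlinearity, which gives a threshold for any $\gamma$. Define
$$\delta:=\sup_{c\in[0,1]}\big|W([0,c])-\Lambda([0,c])\big|.$$
For smooth increasing $\phi$, we have $\delta>0$ unless $\phi'=1$ almost everywhere on $\{w>0\}$.

**Corollary 1 (Threshold for nonlinear functions).** *Let Assumptions 1–3 hold with $\Lambda=1$. If $a\le\delta^2/(2\gamma)$, then $R(\alpha)\ge(1+a)^2(1+\delta^2)^2$.*

**Proof:** Use the partition $I_1=[0,c]$, $I_2=(c,1]$. Write $x:=\gamma a$, $W_j:=W(I_j)$, $B_j:=\Lambda(I_j)+x$ and $d:=|W_1-\Lambda(I_1)|$. Then $B_1+B_2=1+2x$ and
$$|W_1-B_1|+|W_2-B_2|\ge|(W_1-B_1)-(W_2-B_2)|=2d.$$
By the inequalities of Jensen and Cauchy–Schwarz,
$$\Big(\sum_j\frac{W_j^3}{B_j^2}\Big)^{1/2}\ge\sum_j\frac{W_j^2}{B_j}=1-2x+\sum_j\frac{(W_j-B_j)^2}{B_j}\ge1-2x+\frac{4d^2}{1+2x}.$$
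Since $2x\le\delta^2\le1$, the right side is at least $1-\delta^2+2d^2$. Insert this in (10) and take the supremum over $c$. $\square$

### 3.2 A threshold that does not depend on the function

If the density is smooth in $c$, only its jumps at the two endpoints matter to first order in $a$. Their contribution to (3) is
$$\gamma_0:=\frac2{3b}\int|n|^3\big(p(0,n)+p(1,n)\big)\,dn.$$
For a nonnegative $f\in C^2[0,1]$, let $G_f:=f'^2/f+2|f''|$, where the quotient is zero on $\{f=0\}$, and let $Q_f(x,y):=\min_m\int_x^y(c-m)^2f(c)\,dc$. The next proof uses the integration by parts behind the Van Trees inequality.

**Lemma 3 (Error within one cell).** *For $u>0$ and $0\le x\le y\le1$,*
$$12\,Q_f(x,y)\ge3u^2\int_x^yf-u^3\big(f(x)+f(y)\big)-u^4\int_x^yG_f.$$

**Proof:** All integrals are over $[x,y]$. We may assume $\ell:=y-x>0$ and $\int G_f<\infty$. Put $P:=\int f$, $z:=c-(x+y)/2$ and $\beta:=(\ell^2/4-z^2)/2$. The derivative $(\beta f)'$ vanishes at interior zeros of $f$. Expanding $\int_{\{f>0\}}((c-m)f+t(\beta f)')^2/f\ge0$ and integrating by parts gives
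$$Q_f(x,y)\ge2t\int\beta f-t^2\Big(\int z^2f-\int\beta^2f''+\int\beta^2\frac{f'^2}f\Big).$$
Let $A:=\int\beta^2f''$. Two integrations by parts give $A=\int(3z^2-\ell^2/4)f$. Hence, $\int z^2f=\ell^2P/12+A/3$ and $\int\beta f=\ell^2P/12-A/6$, so
$$12\,Q_f(x,y)\ge(2t-t^2)\ell^2P+4t(2t-1)A-12t^2\int\beta^2\frac{f'^2}f.$$
Choose $t:=\min(1,2u^2/\ell^2)$. Since $\beta\le\ell^2/8$ and $t\beta\le u^2/4$,
$$12\,Q_f(x,y)\ge(2t-t^2)\ell^2P-\frac{u^2\ell^2}8\int|f''|-\frac34u^4\int\frac{f'^2}f.\tag{12}$$

If $2u\le\ell\le4u$, then $(2t-t^2)\ell^2=4u^2-4u^4/\ell^2\ge3u^2$, and (12) gives the claim even without the endpoint term. The same holds for $\ell>4u$: split the interval into pieces with lengths in $[2u,4u]$ and use that $Q_f$ is superadditive.

If $\ell<2u$, the identity $\int\beta f''=\frac\ell2(f(x)+f(y))-P$ gives
$$u^3\big(f(x)+f(y)\big)\ge\frac{2u^3}\ell P-\frac{u^4}2\int|f''|.$$
After adding this to (12), it remains to check that $(2t-t^2)\ell^2+2u^3/\ell\ge3u^2$. For $t=1$, this is the inequality of arithmetic and geometric means. For $t<1$, we have $1/2<u/\ell<1/\sqrt2$, and the left side is $u^2(4-4u^2/\ell^2+2u/\ell)\ge3u^2$. $\square$

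By a theorem of Khinchine (1938), a symmetric unimodal density is a mixture of uniform densities on intervals $(-s,s)$. We assume that the mixing weights are smooth in the cause:
$$p(c,n)=\int_{(0,b]}p_s(c)\,\frac{1_{\{|n|<s\}}}{2s}\,\nu(ds),\qquad K:=\int\frac{s^2}3\int_0^1G_{p_s}\,dc\;\nu(ds)<\infty.\tag{13}$$
Here, $\nu$ is a probability measure, and the functions $p_s\in C^2[0,1]$ are nonnegative and jointly measurable. For independent noise, we can take $p_s=p_C$, and then $K=\int G_{p_C}$ depends on the cause alone.

**Theorem 2 (Uniform threshold).** *Let Assumptions 1 and 2 and (13) hold, and let $\phi$ be nondecreasing with $\phi(0)=0$ and $\phi(1)=1$. Then, for all $\alpha>0$,*
$$R(\alpha)\ge(1+a)^2(1-2\gamma_0a-Ka^2).$$
*In particular, if $\gamma_0<1$, then $R(\alpha)>1$ whenever $a\le2(1-\gamma_0)/(K+3)$.*

**Proof:** Let $\psi(y):=\inf\{c\in[0,1]:\phi(c)\ge y\}$ for $y\le1$, and $\psi(y):=1$ for $y>1$. This function maps Lebesgue measure on $(0,1)$ to $\mu$.

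Fix a predictor $g$ and a value $s$. Put $u:=2\alpha s\le a$, $x(e):=\psi(e-u/2)$ and $y(e):=\psi(e+u/2)$. Every $c\in(x(e),y(e))$ satisfies $|e-\phi(c)|\le u/2$. The error of $g$ under the component $s$ of (13) is therefore at least
$$\frac1u\int_{-u/2}^{1+u/2}Q_{p_s}(x(e),y(e))\,de.\tag{14}$$
Each continuity point $c\in(0,1)$ of $\phi$ lies in $(x(e),y(e))$ for a set of values $e$ of measure $u$. Moreover,
$$\int_{-u/2}^{1+u/2}\big(p_s(x(e))+p_s(y(e))\big)\,de=2\int p_s\,d\mu+u\big(p_s(0)+p_s(1)\big).$$
By Lemma 3, (14) is at least
$$\frac{\alpha^2s^2}3\Big(3\int p_s\,dc-2\int p_s\,d\mu-\frac{as}b\big(p_s(0)+p_s(1)\big)-a^2\int G_{p_s}\,dc\Big).$$
Integrate with respect to $\nu$, using $w=\int\frac{s^2}3p_s\,d\nu$ and $\int|n|^3p(\cdot,n)\,dn=\int\frac{s^3}4p_s\,d\nu$. This gives
$$D[p]\ge\alpha^2(3-2\Lambda-2\gamma_0a-Ka^2),$$
and the first claim follows from $\Lambda\le1$. Below the stated threshold, $1-2\gamma_0a-Ka^2\ge1-2a+3a^2>(1+a)^{-2}$. $\square$

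### 3.3 Arbitrary functions and other losses

For a uniform cause and independent noise, no condition on $\phi$ is needed. The first part of the proof is an application of the bathtub principle (Lieb and Loss, 2001).

**Theorem 3 (Stochastic error asymmetry).** *Let $C$ be uniform on $[0,1]$ and independent of $N$, and let $[n_-,n_+]$ be the smallest interval containing the support of $N$. The following are equivalent:*

*(i) The noise has a symmetric unimodal density.*

*(ii) For all Borel functions $\phi:[0,1]\to[0,1]$ and $g:\mathbb R\to\mathbb R$, and all $\alpha,r>0$,*
$$\mathbb P\big(|C-g(\tilde E_\alpha)|>r\big)\ge\mathbb P\big(|\tilde E_\alpha-\mathbb E[\tilde E_\alpha|C]|>r\big).$$

*If (i) holds and $\mathbb P(\phi(C)=0)=0$, then $R(\alpha)>1$ for every $\alpha>0$.*

**Proof:** Assume (i). Let $m(c):=(\phi(c)+a/2)/(1+a)$ and $r_0:=a/(2+2a)$. The residual $\tilde E_\alpha-m(C)$ has a symmetric unimodal density $q$ that is positive on $(-r_0,r_0)$. The joint density of $(C,\tilde E_\alpha)$ is $q(e-m(c))$. It is concentrated on $B_{r_0}\subseteq[0,1]^2$, where $B_r:=\{(c,e):c\in[0,1],\ |e-m(c)|\le r\}$.

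Only $r<r_0$ needs proof. Let $A:=\{(c,e)\in B_{r_0}:|c-g(e)|\le r\}$. Its horizontal sections have measure at most $2r$, so $|A|\le2r=|B_r|$. The joint density is at least $q(r)$ on $B_r$ and at most $q(r)$ elsewhere. Hence,
$$\mathbb P(B_r)-\mathbb P(A)\ge q(r)\,(2r-|A|)\ge0,$$
which is (ii).

The section of $B_{r_0}$ at height $e$ has measure at most $\mathbb P(\phi(C)\le(1+a)e)$. If $\mathbb P(\phi(C)=0)=0$, this tends to zero as $e\downarrow0$. Then $|A|<2r$, and (ii) is strict for all $r<r_0$. Taking $g(e)=\mathbb E[C|\tilde E_\alpha=e]$ and integrating against $2r\,dr$ gives $R(\alpha)>1$.

Conversely, assume (ii), and let $F$ be the distribution function of $N$. Take $\phi(c)=c$, $g(\tilde E_\alpha)=E_\alpha-\alpha t$ and $r=\alpha x$, and let $\alpha\to0$. We obtain
$$F(t+x)-F(t-x)\le F(x)-F(-x)\qquad(x>0,\ t\in\mathbb R).$$
The left side is thus maximal at $t=0$. This gives $F'(x)=F'(-x)$ for almost every $x$, so $N$ is symmetric. The inequality then reads $F(x+t)+F(x-t)\le2F(x)$. Hence, the continuous function $F$ is concave on $(0,\infty)$, which proves (i). $\square$

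By (ii), the causal direction has an error no larger than the anticausal one for every loss that increases with the absolute residual.

### 3.4 Noise of arbitrary shape

We now drop Assumption 2. For $\phi$ differentiable almost everywhere, let
$$J:=\int_{\{w>0\}}\frac{w(c)}{\phi'(c)^2}\,dc\in(0,\infty].$$
Under their assumptions, Blöbaum et al. (2019, Lemma 1) identified $J$ as the limit of $R$. For linear $\phi$ and independent noise, see also Wu and Verdú (2011). The new statements below are the rate and part (b).

**Theorem 4 (Arbitrary noise).**

*(a) Let $\phi\in C^1[0,1]$ with $\phi'\ge1/L>0$. Then $R(\alpha)\to J$ as $\alpha\to0$. Suppose also that $1/\phi'$ has total variation $T<\infty$ on $[0,1]$ and that Assumption 3 holds with $\kappa:=\int n^2v(n)\,dn<\infty$. Then, for all $\alpha>0$,*
$$\Big|\frac{R(\alpha)}{(1+a)^2}-J\Big|\le2\kappa L^2(L+T)\,a.$$
*In particular, $R(\alpha)>1$ whenever $a\le(J-1)/(2\kappa L^2(L+T))$.*

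*(b) Let $\phi$ be any Borel function that is differentiable almost everywhere. Then $\liminf_{\alpha\to0}R(\alpha)\ge J$. If $\int w|\phi'|\,dc\le1$, then $J\ge1$, with equality only if $|\phi'|=1$ almost everywhere on $\{w>0\}$.*

**Proof:** (a) Extend $\phi$ by its tangent lines to $\mathbb R$, and let $\psi:=\phi^{-1}$. The pair $(\phi(C),N)$ has density $q(e,n):=p(\psi(e),n)\psi'(e)$, and $(E_\alpha,N)$ has density $q_\alpha(e,n):=q(e-\alpha n,n)$. Put
$$\Delta(e,n):=\frac{\psi(e)-\psi(e-\alpha n)}\alpha,\qquad\Delta_0(e,n):=n\psi'(e),\qquad z(e):=-\mathbb E[\Delta(E_\alpha,N)|E_\alpha=e].$$
We have $|\Delta|,|\Delta_0|\le L|n|$, and we choose a version of $z$ with $|z|\le Lb$ everywhere. Since $C=\psi(E_\alpha)-\alpha\Delta(E_\alpha,N)$ and $\int n\,q(e,n)\,dn=0$,
$$\frac{D[p]}{\alpha^2}=\iint(z+\Delta)\Delta\,q_\alpha,\qquad J=\iint(z+\Delta_0)\Delta_0\,q.$$
The difference of the integrands is $(z+\Delta)\Delta(q_\alpha-q)+(z+\Delta+\Delta_0)(\Delta-\Delta_0)q$. Therefore,
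$$\Big|\frac{D[p]}{\alpha^2}-J\Big|\le2L^2b\iint|n||q_\alpha-q|+3Lb\iint|\Delta-\Delta_0|\,q.\tag{15}$$
Both terms tend to zero, by continuity of translation in $L^1$ and dominated convergence.

Under the additional assumptions, $q(\cdot,n)$ is bounded by $Lv(n)/2$ and has variation at most $(L+T/2)v(n)$. Also, $\Delta=n\int_0^1\psi'(e-\theta\alpha n)\,d\theta$, and $\psi'$ has variation $T$. Hence,
$$\int|q_\alpha-q|\,de\le\alpha|n|(L+T/2)v(n),\qquad\int|\Delta-\Delta_0|\,de\le\tfrac12\alpha n^2T.$$
Thus, (15) is at most $\alpha b\kappa L^2(2L+\frac74T)$. The rate follows from $\alpha b\le a$.

(b) Suppose first that the law of $\phi(C)$ is not absolutely continuous. Then there are a compact null set $Z$ and a constant $H$ such that $f:=\min(p,H)\,1_{\{\phi(c)\in Z\}}$ has mass $M>0$. In the variables $(c,e)$, this measure has a density bounded by $H/\alpha$. Its $e$-marginal $\pi$ is supported in the closed $\alpha b$-neighborhood $Z_\alpha$ of $Z$. A function with values in $[0,H/\alpha]$ and integral $\pi(e)$ has second moment at least $\alpha^2\pi(e)^3/(12H^2)$ about any point. By (2) and Hölder's inequality,
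$$\frac{D[p]}{\alpha^2}\ge\frac1{12H^2}\int\pi^3\,de\ge\frac{M^3}{12H^2|Z_\alpha|^2}\longrightarrow\infty.$$

Now suppose that the law of $\phi(C)$ is absolutely continuous. The image of $\{\phi'=0\}$ under $\phi$ is a null set, so $\phi'(C)\ne0$ almost surely. A function that is differentiable almost everywhere agrees with a $C^1$ function outside a set of arbitrarily small measure (Federer, 1969, Theorem 3.1.16). The two derivatives agree almost everywhere on the set where the functions do.

Consequently, up to a null set, $\{\phi'\ne0\}$ is a countable union of disjoint Borel sets $A_j$ with the following property. Each $A_j$ lies in a compact interval carrying a $C^1$ function $\phi_j$ with nonvanishing derivative, and $\phi=\phi_j$ and $\phi'=\phi_j'$ on $A_j$.

The derivation of (15) applies to $\phi_j$ and $p\,1_{\{c\in A_j\}}$, after reflecting effect and noise if $\phi_j$ decreases. Indeed, it used the centering of the noise but no normalization. Thus, $D[p\,1_{\{c\in A_j\}}]/\alpha^2\to\int_{A_j}w/\phi'^2$. Summing over $j$ with (2) and Fatou's lemma gives $\liminf R\ge J$.

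The last claim is Jensen's inequality for the strictly convex function $x\mapsto x^{-2}$ and the probability density $w$. $\square$

### 3.5 Remark

Theorem 1 tolerates violations of the postulate. By (10) with $k=1$, RECI is correct whenever $\Lambda<1+(1-\gamma)a$. For $\gamma<1$, the tolerated violation grows with the noise. Moreover, this bound is convex in $\Lambda$. If $\phi$ is random and the postulate holds only on average, so that $\mathbb E[\Lambda]\le1$, then (11) holds for $\mathbb E[R(\alpha)]$.

## 4 Examples

### 4.1 Models with error asymmetry at all noise levels

For a centered Gaussian variable $Z$ with standard deviation $\sigma$, we have $\mathbb E|Z|^3/\mathbb E[Z^2]=2\sqrt{2/\pi}\,\sigma$. Symmetric truncation lowers this ratio. For independent Gaussian noise truncated at $4\sigma$ and a unimodal cause, (4) therefore gives $\gamma\le0.532\sup p_C$. This is below one for the uniform, Beta$(2,2)$ and Beta$(3,3)$ distributions.

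For dependent noise, let $p(c,n)=(1-c)f_0(n)+cf_1(n)$. Here, $f_0$ and $f_1$ are centered Gaussian densities with an arbitrary variance ratio, both truncated at five times the larger standard deviation. Taking $v=2(f_0+f_1)$ in (3) gives $\gamma<0.86$.

In all these models, $R(\alpha)>1$ for every $\alpha>0$ and every $\phi$ satisfying the postulate. This includes $\phi(c)=c$, for which the limit theorem gives only a tie.

### 4.2 Sharpness

In the following examples, the noise is independent of the cause, and $\phi$ is nondecreasing with $\phi(0)=0$, $\phi(1)=1$ and $\Lambda=1$.

**Proposition 1 (Sharpness).**

*(a) For every $\gamma\ge1$ and every integer $k\ge1$, there is a model with equality in (11) at $a=1/(\gamma k)$.*

*(b) Let the noise be uniform, and let $p_C\in C^2[0,1]$ be positive with $\gamma_0=(p_C(0)+p_C(1))/2>1$. There is an $\eta>0$ such that, for every large $k$, some $\phi$ has $R(\alpha)<1$ at $a=1/k$, although $\delta^2\ge\eta a$.*

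*(c) Let $C$ be uniform. For every $\varepsilon>0$, there is a bounded symmetric noise density such that, for arbitrarily small $\alpha$, some $\phi$ has $\delta\ge1/10$ and $R(\alpha)<\varepsilon$.*

Part (a) shows that the critical value $\gamma=1$ in Theorem 1 cannot be raised. Part (b) shows the same for $\gamma_0=1$ in Theorem 2, and that the order $\delta^2$ in Corollary 1 is optimal. Part (c) shows that unimodality cannot simply be omitted from (11) or Corollary 1.

**Proof:** (a) Take uniform noise, so that $\alpha^2=a^2/12$, and $p_C=\gamma$ on $[0,1/\gamma]$. By (4), this model has the constant $\gamma$. Cut $[0,1/\gamma]$ into $k+1$ equal cells, each of length $a/(1+\gamma a)$, and let $\phi$ take the values $0,a,\dots,ka$ on them. If $\gamma>1$, let $\phi$ jump to $1$ at a point of $(1/\gamma,1)$. Then $\Lambda=ka\gamma=1$. The effect reveals the cell of $C$ and nothing else about $C$. Hence, $D[p]=\alpha^2/(1+\gamma a)^2$.

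(b) Write $f:=p_C$ and $h:=1/(k+1)$, so that $a=h/(1-h)$. Since $f$ is not constant, we can choose $\xi,\zeta\in C_c^\infty(0,1)$ with $\int f'\xi=1$, $\int f'\zeta=0$ and $\zeta\ne0$. For small $s$ and $\epsilon:=\theta\sqrt h$ with $0<\theta\le1$, the map
$$\tau(u):=u+s\xi(u)+\epsilon\zeta(u)$$
is an increasing diffeomorphism of $[0,1]$ when $k$ is large. Let $\phi$ be the step function that jumps by $a$ at $\tau(h),\dots,\tau(kh)$. The constants in the error terms below depend only on $f$, $\xi$ and $\zeta$. By the trapezoid rule,
$$(1-h)\Lambda=h\sum_{i=1}^kf(\tau(ih))=1+s-\gamma_0h+O(s^2+\epsilon^2+h^2).$$
By the intermediate value theorem, $\Lambda=1$ for some $s=(\gamma_0-1)h+O(\theta^2h+h^2)$.

The causal error is $h^2/12$. The effect reveals the cell of $C$, and predicting the midpoint of that cell gives
$$R(\alpha)\le\int_0^1f(\tau)\,\tau'^3\,du+O(h^2)=1-2s+O(s^2+\epsilon^2+h^2).$$
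This is below one if $\theta$ is a small constant and $k$ is large. On the other hand,
$$W([0,\tau(u)])-\Lambda([0,\tau(u)])=\epsilon\int_0^uf\zeta'+O(h).$$
Thus, $\delta$ is at least a positive constant times $\sqrt h$.

(c) Fix an integer $j\ge2$, and let $N$ be uniform on $\{n:(1-1/j)b\le|n|\le b\}$. Take $a=j/k$, and let $\phi(c)$ be $(c+c^2)/2$ rounded to the nearest multiple of $1/k$. Then $\Lambda=1$ and $\delta\ge1/8-1/(2k)$.

Almost surely, the integer part of $2k(E_\alpha+a/2)$ equals $2k\phi(C)$ if $N<0$, and $2k\phi(C)+2j-1$ if $N>0$. Its parity reveals the sign of $N$, so the effect determines $\phi(C)$. The level sets of $\phi$ are intervals of length at most $2/k$, which gives $D[p]\le a^2/(3j^2)$. Since $\alpha^2=\mathbb E[(\alpha N)^2]\ge a^2/16$,
$$R(\alpha)\le\frac{16(1+a)^2}{3j^2}.$$
Choose $j$ large and then let $k\to\infty$. $\square$

These examples can be approximated by models satisfying all assumptions of Blöbaum et al. In (a), first mix $p_C$ with a small multiple of the uniform density. This preserves $\Lambda=1$ and does not increase $\gamma$. Then approximate $\mu$ weakly by smooth positive densities $\phi_i'$. If $p_C$ is constant, $\Lambda=1$ holds automatically. Otherwise, restore it by mixing $\phi_i'$, with vanishing weight, with one of two fixed smooth positive densities whose integrals against $p_C$ lie on opposite sides of one. The joint densities of cause and effect converge in $L^1$, so $R(\alpha)$ converges. The lower limit of the values of $\delta$ is at least its value for $\phi$.

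## 5 Conclusion

The error asymmetry behind RECI is not confined to almost deterministic relations. For symmetric unimodal noise, the independence postulate implies it at every noise level when $\gamma<1$, and this critical value is optimal. For larger $\gamma$, and for noise of other shapes, we obtained explicit thresholds.

All statements concern population regression errors and scaling by the range. The factor $(1+a)^2$ produced by this scaling is essential in Theorems 1–3, so they do not transfer to standardized variables. We leave open whether the symmetry of the noise can be dropped for monotone functions, for instance when the noise is log-concave.
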